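# Perfect Robust Generators Require Convexity: Existence and Sharp Bounds for Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise convergence guarantees for conditional generative models assume that the training loss tends to zero while the Lipschitz constant of the generator in the observation stays bounded. We ask for which priors this is possible. Under Gaussian noise, it forces the noise-free data to have convex support, even when the posteriors are Lipschitz continuous in every Wasserstein distance. Conversely, we construct an exact Lipschitz generator for every bounded measurable perturbation of a strongly log-concave posterior. For denoising with bounded posterior densities, this gives a complete characterization and two-sided bounds with optimal exponents.

## 1 Introduction

A conditional generator $G(y,z)$ turns an observation $y\in\mathbb R^n$ and a random seed $z\sim P_Z$ into an approximate posterior sample. Altekrüger, Hagemann and Steidl (2023) proved that it is accurate at a single observation if
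$$\|\nabla_yG(y,z)\|\le L\qquad\text{and}\qquad \mathbb E_{y\sim P_Y}\big[W_1(P_{X|Y=y},G(y,\cdot)_\#P_Z)\big]\le\varepsilon \tag{1}$$
with small $\varepsilon$. Their Corollary 7 lets $\varepsilon\to0$ with $L$ fixed, and they expect accurate models to be about as regular as the posterior. They also contrast the posterior with the minimum mean squared error (MMSE) estimator, which is stable but may return points of negligible probability. In this paper, we ask *for which priors (1) can hold with fixed $L$ and arbitrarily small $\varepsilon$.*

Stability results for posteriors, such as those of Sprungk (2020) and Dolera & Mainini (2023), compare two observations at a time. In contrast, (1) requires one coupling of all posteriors. This is also the kind of stability enforced in recent architectures (Hotegni et al., 2026). For strongly log-concave posteriors, such a coupling comes from Langevin diffusions with common noise, as used for $W_\infty$ bounds by Khudiakova et al. (2024). Beyond log-concavity, Lipschitz bounds for diffusion-based maps are known under regularity assumptions on the density (Fathi et al., 2024; Brigati & Pedrotti, 2025; Stéphanovitch, 2026). Sufficient conditions for representing a Markov kernel by continuous or smooth random maps were given by Blumenthal & Corson (1970) and Jost et al. (2015). The lower bounds we know of concern the dependence on the seed for multimodal targets (Salmona et al., 2022) or deterministic estimators (Ohayon et al., 2024). We are not aware of an earlier characterization of the priors compatible with (1).

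Our answer has three parts.

- **Convexity is necessary** (Theorem 3). If (1) holds for all $\varepsilon>0$ and the forward operator $f$ is Lipschitz, then $f(X)$ has convex support. This excludes every curved data manifold.
- **Approximate log-concavity is sufficient** (Theorem 7). A measurable perturbation of a strongly convex potential with oscillation $\Delta$ costs a factor of order at most $\sqrt{1+\Delta}\,e^\Delta$. This is an analogue, for generators, of the perturbation principle of Holley & Stroock (1987).
- **The two directions meet** (Theorem 8). For denoising with bounded posterior densities, the optimal constant $L^*$ is finite if and only if $x_{\rm MMSE}$ is Lipschitz and $\eta=\operatorname{ess\,inf}_y p_{X|Y=y}(x_{\rm MMSE}(y))$ is positive. In that case
$$c\,\eta^{-1/n}\le L^*\le C\,\eta^{-1},$$
and both exponents are attained.

So in this setting, exact and robust sampling is possible precisely when the MMSE estimator is already both robust and plausible.

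**Outline of the paper.** Section 2 proves these results. Section 3 bounds the growth of the Lipschitz constant from below for non-convex supports. Appendix A shows that these bounds are sharp for the sphere, although its posteriors are Lipschitz in $W_\infty$.

## 2 Existence of Robust Conditional Generators

Let $Y=f(X)+\Xi$ with independent noise $\Xi\sim\mathcal N(0,\sigma^2I_n)$. Let $P_y$ be the version of the posterior given by Bayes' formula, which is weakly continuous in $y$. We write $|\cdot|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ about $0$.

Every probability measure on a Polish space is a measurable image of an absolutely continuous $P_Z$. We therefore regard a generator as a random continuous map $y\mapsto G(y)$. It is *$L$-Lipschitz* if almost every realization is, and *perfect* if $G(y)\sim P_y$ for all $y$. Its *loss* is the expectation in (1). Let $L^*\in[0,\infty]$ be the infimum of all $L$ for which a perfect $L$-Lipschitz generator exists.

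**Lemma 1 (Limits of generators).** *Let $y\mapsto\mu_y$ be weakly continuous. Let $G_k$ be $L_k$-Lipschitz generators with $L_k\to L<\infty$, such that the law of $G_k(y)$ tends weakly to $\mu_y$ for all $y$ in a dense set. Then there is an $L$-Lipschitz generator with $G(y)\sim\mu_y$ for all $y$.*

*Proof.* The laws of $G_k(y)$ are tight for one $y$. By Arzelà–Ascoli, the laws of $G_k$ are then tight for locally uniform convergence. Any limit point is $L$-Lipschitz and has the required marginals on the dense set, hence everywhere by continuity. ∎

If the loss tends to zero, then a subsequence converges in $W_1$ for almost every $y$, and Lemma 1 applies. Conversely, mollifying a perfect generator in $y$ gives smooth generators with the same $L$ and arbitrarily small loss. Hence **(1) is achievable for all $\varepsilon>0$ if and only if $L\ge L^*$.**

Unless stated otherwise, we consider denoising, $f=\mathrm{id}$. Rescaling $X$ and $Y$ together leaves $L^*$ unchanged, so we set $\sigma=1$. Then
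$$P_y(dx)=e^{\langle y,x\rangle-\Lambda(y)}P_0(dx),\qquad \nabla\Lambda=x_{\rm MMSE},\qquad \nabla^2\Lambda(y)=\operatorname{Cov}(P_y),$$
where $\Lambda$ is the logarithmic Laplace transform of $P_0$. We write $p_y$ for the density of $P_y$ when it exists.

### 2.1 A Necessary Condition

Let $K=\operatorname{supp}P_X$ and $\operatorname{dep}(x_0)=\inf_{|\theta|=1}\sup_{x\in K}\langle\theta,x-x_0\rangle$. For $t<\operatorname{dep}(x_0)$, the function $\theta\mapsto P_0(\langle\theta,x-x_0\rangle>t)$ is positive and lower semicontinuous on the unit sphere, so it has a positive minimum. Thus there is a constant $C$ with
$$P_{r\theta}\big(\langle\theta,x-x_0\rangle\le s\big)\le Ce^{-(t-s)r}\qquad\text{for all } r\ge0,\ |\theta|=1,\ s\in\mathbb R. \tag{2}$$

Suppose next that a continuous map $G$ omits the value $x_0$ on $B_r$. Brouwer's fixed point theorem, applied to $y\mapsto-r(G(y)-x_0)/|G(y)-x_0|$, gives a unit vector $\theta$ with
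$$\langle\theta,G(r\theta)-x_0\rangle=-|G(r\theta)-x_0|. \tag{3}$$

**Lemma 2 (Surjectivity of perfect generators).** *Let $G$ be perfect and almost surely Lipschitz, with a constant that may be random. Then each $x_0\in\operatorname{int}\operatorname{conv}K$ lies almost surely in $G(\mathbb R^n)$.*

*Proof.* Choose $\beta$ with $0<2\beta<\operatorname{dep}(x_0)$, and let $r\geq1$. The event $\{|G(0)-x_0|\le r,\ \operatorname{Lip}(G)\le r\}$ has probability tending to one as $r\to\infty$. On this event, $\theta\mapsto\langle\theta,G(r\theta)-x_0\rangle$ is $3r^2$-Lipschitz on the unit sphere.

Take a $\beta/(3r^2)$-net of the sphere with $O(r^{2n})$ points. By (2), the function exceeds $\beta$ on the whole net, except with probability $O(r^{2n}e^{-\beta r})$. So with probability tending to one it is positive on the whole sphere. Then (3) is impossible, and $x_0\in G(B_r)$. ∎

The next theorem can be read as a version for posterior sampling of the Bunt–Motzkin theorem, by which a closed set with unique nearest points is convex.

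**Theorem 3.** *Let $P_X$ be any prior with a perfect $L$-Lipschitz generator. Then $K$ is convex. If $P_X$ has a density, then*
$$\int_{\mathbb R^n}p_y(x)\,dy\ \ge\ L^{-n}\qquad\text{for almost every }x\in K. \tag{4}$$
*For a general Lipschitz forward operator $f$, the condition $L^*<\infty$ implies that $\overline{f(\operatorname{supp}P_X)}$ is convex.*

*Proof.* Almost surely $G(y)\in K$ for all rational $y$, so $G(\mathbb R^n)\subset K$. Restricting $y$ to the affine hull of $K$ gives a perfect generator for denoising in that space. We may thus assume that $\operatorname{conv}K$ has interior points. By Lemma 2 they all lie in the closed set $K$, which is therefore convex.

By Lemma 2 and Fubini's theorem, $G(\mathbb R^n)$ almost surely contains almost every point of $K$. For a Borel set $U\subset K$ we get $\operatorname{vol}(U)\le L^n\operatorname{vol}(G^{-1}(U))$. Taking expectations gives $\operatorname{vol}(U)\le L^n\int P_y(U)\,dy$, which proves (4).

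For general $f$, the map $f\circ G$ is a perfect Lipschitz generator for denoising $f(X)$. ∎

Inequality (4) is an equality for the prior $\mathcal N(0,s^2I_n)$, where $P_y=\mathcal N(Ly,LI_n)$ with $L=s^2/(1+s^2)$.

### 2.2 A Sufficient Condition

Let $W\colon\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous, with $W-|\cdot|^2/2$ convex and $\Omega=\operatorname{int}\operatorname{dom}W\neq\emptyset$. Let $q_y\propto e^{\langle y,\cdot\rangle-W}$ be the corresponding probability densities. We want to sample from the densities proportional to $gq_y$, where $g$ is only measurable. A change of variables is not a promising route: for $n\ge2$, a density bounded above and below need not be the Jacobian of a bi-Lipschitz map (Burago & Kleiner, 1998; McMullen, 1998).

Instead, our generator rests at a random anchor point which is locally constant in $y$. Whenever the anchor changes, it passes continuously through a sample of $q_y$. We then solve for the anchor law that cancels the bias of these passages exactly. The first ingredient is standard.

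**Lemma 4 (Log-concave reference).** *There is a $1$-Lipschitz generator $G_0$ with $G_0(y)\sim q_y$ for all $y$.*

*Proof.* Suppose first that $\nabla W$ is Lipschitz. Solve $dX^y_t=(y-\nabla W(X^y_t))\,dt+\sqrt2\,dB_t$ with $X_0^y=0$, using one Brownian motion for all $y$. The difference $d_t=X^y_t-X^{y'}_t$ satisfies $\frac12\frac d{dt}|d_t|^2\le|d_t||y-y'|-|d_t|^2$, so $|d_t|\le|y-y'|$. The law of $X_t^y$ tends to $q_y$, and Lemma 1 applies.

In general, approximate $W-|\cdot|^2/2$ from below by its Moreau envelopes, and use dominated convergence and Lemma 1 again. ∎

In particular, the mean $\bar x(y)$ of $q_y$ is $1$-Lipschitz. It is smooth, and $\nabla_y\log q_y(x)=x-\bar x(y)$. Put
$$R(x)=R(x,y)=\sqrt{1+|x-\bar x(y)|^2},$$
which is $1$-Lipschitz in each variable. We use two standard facts on strongly log-concave laws (Bakry et al., 2014; Durmus & Moulines, 2019). If $V\sim q_y$ and $x^*$ is the mode of $q_y$, then
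$$\mathbb P(|V-\bar x|\ge\sqrt n+t)\le e^{-t^2/2}\quad(t\geq 0),\qquad|\bar x-x^*|\le\sqrt n. \tag{5}$$
In this subsection, $C$ denotes absolute constants and $C_n\geq1$ constants depending only on $n$.

The anchors come from the Poisson race of Maddison et al. (2014) and Li & El Gamal (2018). We add a winning margin which has a controlled gradient and is exactly independent of the winner.

**Lemma 5 (Anchors with a margin).** *Let $h\colon\Omega\times\mathbb R^n\to(0,\infty)$ be measurable and $C^1$ in $y$. Assume that for some $b\ge1$ and all $y$,*
$$|\nabla_y\log h|\le3R,\qquad\int he^{R^2/10}\,dx\le e^b\int h\,dx<\infty .$$
*Then there are countably many random points $x_i\in\Omega$ and random locally Lipschitz functions $E_i\colon\mathbb R^n\to[0,\infty)$ with the following properties.*

1. *The sets $\{E_i>0\}$ are disjoint.*
2. *Almost everywhere, $|\nabla E_i|\le C\big(R(x_i)+\sqrt{E_i}+\sqrt b\big)$.*
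3. *For fixed $y$, almost surely exactly one index $i$ has $E_i(y)>0$. For this index, $x_i$ has density proportional to $h(\cdot,y)$, and $E_i(y)$ is an independent standard exponential variable.*

*Proof.* Let $(x_i,T_i)$ be a Poisson process on $\Omega\times(0,\infty)$ with Lebesgue intensity. Write $\lambda_i=\log(h(x_i,y)/T_i)$ and $R_i=R(x_i,y)$. Let $\tau_{ij}(y)$ be the nonnegative root of
$$\tau(R_i+R_j)+\tau^2=(\lambda_i-\lambda_j)_+ .$$
It is continuous in $y$. Where it is positive, implicit differentiation gives
$$|\nabla\tau_{ij}|\le\frac{3(R_i+R_j)+2\tau_{ij}}{R_i+R_j+2\tau_{ij}}\le3 .$$
So $\tau_i=\inf_{j\ne i}\tau_{ij}$ is $3$-Lipschitz, and at each $y$ at most one $\tau_i$ is positive. Define
$$\Phi(\tau,x,y)=\tau R(x,y)+\tau^2+\log\frac{\int he^{\tau R}\,dx'}{\int h\,dx'},\qquad E_i(y)=\Phi(\tau_i(y),x_i,y).$$
Since $\Phi(\cdot,x,y)$ is an increasing bijection of $[0,\infty)$, property 1 holds.

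Fix $y$ and $\tau>0$. A point $(x,T)$ has margin $\tau_i\geq\tau$ exactly when no other point $(x',T')$ satisfies $T'<T\frac{h(x')}{h(x)}e^{\tau(R(x)+R(x'))+\tau^2}$. For Borel sets $U\subset\Omega$, the Mecke formula (Last & Penrose, 2017, Theorem 4.1) therefore gives
$$\begin{aligned}\mathbb P(\exists i\colon x_i\in U,\ \tau_i\ge\tau)&=\int_U\int_0^\infty\exp\Big(-\frac{Te^{\tau R(x)+\tau^2}}{h(x)}\int he^{\tau R}\,dx'\Big)\,dT\,dx\\&=\int_U\frac{h(x)}{\int h\,dx'}\,e^{-\Phi(\tau,x,y)}\,dx .\end{aligned}$$
Letting $\tau\downarrow0$ shows that a winner exists and identifies its law. Given that it equals $x$, its margin has tail $e^{-\Phi(\tau,x,y)}$. This proves property 3.

Let $\bar R$ be the mean of $R$ under the density proportional to $he^{\tau R}$. It increases with $\tau$. Jensen's inequality gives
$$e^{\bar R^2/10-\tau\bar R}\le\frac{\int he^{R^2/10}}{\int he^{\tau R}}\le e^b,$$
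so $\bar R\le10\tau+\sqrt{10b}$. The assumptions allow differentiation under the integrals, which gives $\partial_\tau\Phi=R+2\tau+\bar R$ and $|\nabla_y\Phi|\le2\tau+6\bar R$. Since $\tau_i\le\sqrt{E_i}$, the chain rule proves property 2. ∎

The bias of the passages is described by a linear operator. Let $\mathcal B$ be the Banach space of measurable functions $\rho(x,y)$ on $\Omega\times\mathbb R^n$ which are $C^1$ in $y$ and have finite norm
$$\|\rho\|=\sup|\rho|+\sup\frac{|\nabla_y\rho|}{R}.$$
For $u\in\Omega$, $s\in(0,1)$ and $w\in\mathbb R^n$, write
$$x=u+(1-s)w,\qquad x_0=u-sw,\qquad D^2=R(x)^2+R(x_0)^2 .$$
For $0<\delta\le1/16$, define
$$k=D^2e^{\delta(R(x)^2-sD^2)}\,\frac{q_y(x)q_y(x_0)}{q_y(u)},\qquad(\mathcal S\rho)(u,y)=\int_0^1\!\!\int k\,\rho(x,y)\,dw\,ds,$$
where the inner integral runs over all $w$ with $x,x_0\in\Omega$.

**Lemma 6 (Bias of the passages).** *The operator $\mathcal S$ maps $\mathcal B$ to itself and has norm at most $C_n$.*

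*Proof.* Let $t=\min(s,1-s)$. Label the points $x,x_0$ as $v,v'$ in such a way that $u=(1-t)v+tv'$. Write $q=q_y$ and $R'=R(v')$. Strong log-concavity gives $q(v)^{1-t}q(v')^t\le q(u)e^{-t|w|^2/4}$. Since $t\le1/2$, it follows that
$$\frac{q(v)q(v')}{q(u)}\le e^{-t|w|^2/4}\,q(v)^tq(v')^{1-t}\le e^{-t|w|^2/4}\sqrt{q(x^*)q(v')}\le e^{-t|w|^2/4}\,q\Big(\frac{x^*+v'}2\Big).$$
From $R(v)\le R'+|w|$ we get $D^2\le3R'^2+2|w|^2$. Considering $s\ge1/2$ (where $x=v$) and $s<1/2$ (where $x=v'$) separately, we also get
$$R(x)^2-sD^2\le(1-s)R(x)^2\le R'^2+2t|w|^2 .$$
Hence
$$k\le(3R'^2+2|w|^2)\,e^{-t|w|^2/8}\,e^{R'^2/16}\,q\Big(\frac{x^*+v'}2\Big).$$

Now substitute $v'$ for $w$. We have $dw\le2^ndv'$ and $|v'-u|\le|w|\le2|v'-u|$. For fixed $v'$, the product of the first two factors therefore has integral at most $\frac32R'^2+64$ over $t\in(0,1/2)$. Substitute further $v'=2V-x^*$, so that $R'\le1+\sqrt n+2|V-\bar x|$. By (5), for every $\lambda\ge0$,
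$$\int_0^1\!\!\int k\,e^{\lambda R'}\,dw\,ds\le C(n,\lambda)\qquad\text{uniformly in }u,y. \tag{6}$$
This gives $|\mathcal S\rho|\le C_n\|\rho\|$.

For the derivative, note that $R(v)\le R(u)+|v'-u|\le2R(u)+R'$. Thus $R(x)$ and $|\nabla_y\log k|$ are both at most $C(R(u)+R')$, and
$$|\nabla_y(k\rho(x,y))|\le C\|\rho\|\,R(u)\,e^{R'}k .$$
Changing $y$ by at most one changes the right-hand side by a factor of at most $e^{C(R(u)+R')}$. So (6) justifies differentiation under the integral, shows that the derivative is continuous in $y$, and gives $|\nabla_y\mathcal S\rho|\le C_n\|\rho\|R(u)$. ∎

**Theorem 7.** *Suppose that $p_0\propto ge^{-W}$, where $W\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous and $\alpha$-strongly convex, and $g$ is measurable with $0<\kappa\le g\le1$. Let $q_y\propto e^{\langle y,\cdot\rangle-W}$ and $\zeta=\inf_y\int gq_y\,dx\ge\kappa$. Then*
$$L^*\le\frac{C_n}{\alpha\kappa}\sqrt{1+\log(1/\zeta)} .$$

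*Proof.* The substitution $(x,y)\mapsto(\sqrt\alpha\,x,\ y/\sqrt\alpha)$ reduces the claim to $\alpha=1$.

*Step 1: the anchor law.* Let $c(y)=\int e^{-\delta R^2}q_y\,dx$. Writing $1-c=\int(1-e^{-\delta R^2})q_y\,dx$ and using (5), we obtain $|1-c|+|\nabla c|\le C_n\delta$. By Lemma 6, the operator $\rho\mapsto(c-1)\rho+\delta\mathcal S\rho$ has norm at most $C_n\delta$ on $\mathcal B$. With this constant, choose $\delta=\kappa/(16C_n)$. Since $\|g\|\le1$, the Neumann series yields $\rho\in\mathcal B$ with
$$c\rho+\delta\mathcal S\rho=g,\qquad\|\rho-g\|\le\kappa/2. \tag{7}$$
As $g$ does not depend on $y$, we have $g/2\le\rho\le2$ and $|\nabla_y\log\rho|\le R$.

Set $h=\rho\,e^{\delta R^2}q_y$. Then $|\nabla_y\log h|\le3R$ and $\int h\ge\zeta/2$, while $\int he^{R^2/10}\le C_n$ by (5). So Lemma 5 applies with $b=C_n+\log(1/\zeta)$.

*Step 2: the generator.* Take $G_0$ from Lemma 4, independent of the anchors. Let $D_i^2=R(x_i,y)^2+R(G_0(y),y)^2$ and define
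$$G(y)=G_0(y)+\sum_iS_i(y)\big(x_i-G_0(y)\big),\qquad S_i=\min\Big\{1,\frac{E_i}{\delta D_i^2}\Big\}.$$
The function $D_i\geq1$ is $3$-Lipschitz, and $|x_i-G_0|\le2D_i$. Almost everywhere on $\{S_i=1\}$ we have $\nabla S_i=0$. On $\{S_i<1\}$ we have $\sqrt{E_i}\le D_i$, so almost everywhere on this set
$$|\nabla S_i|\le\frac{C(D_i+\sqrt b)}{\delta D_i^2}+\frac6{D_i}.$$
Each summand is therefore $C\sqrt b/\delta$-Lipschitz. At any two points $y,y'$, at most two summands are nonzero. So $G$ has the Lipschitz constant claimed in the theorem.

*Step 3: exactness.* Fix $y$. By Lemma 5, $G(y)=Sx+(1-S)x_0$, where $x\sim h/\!\int\! h$ and $x_0\sim q_y$ are independent. Given these points, $S$ has mass $e^{-\delta D^2}$ at $1$ and density $\delta D^2e^{-s\delta D^2}$ on $(0,1)$. The map $(x,x_0)\mapsto(u,w)=(sx+(1-s)x_0,\ x-x_0)$ preserves volume. By (7), the density of $G(y)$ is therefore
$$\frac{(c\rho+\delta\mathcal S\rho)\,q_y}{\int h}=\frac{g\,q_y}{\int h}.$$
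This is a probability density proportional to $p_y$, so it equals $p_y$. ∎

For a linear forward operator $A$, the posterior is the exponential tilt of $P_0$ by $A^{\rm T}y/\sigma^2$. Theorem 7 then holds with the additional factor $\|A\|/\sigma^2$.

### 2.3 The Characterization

We now assume that the posterior densities are uniformly bounded. This holds, for instance, if $p_X(x+w)p_X(x-w)\ge c\,p_X(x)^2$ for all $|w|\le1$, as for finite Gaussian mixtures and Laplace priors. Indeed, $p_y(x+w)+p_y(x-w)\ge2\sqrt c\,p_y(x)$ in that case, and we can integrate over $w\in B_1$. The assumption also allows priors that are discontinuous or vanish on open sets.

**Theorem 8.** *Assume that $\|p_y\|_\infty\le M$ for all $y$. Put*
$$\ell=\operatorname{Lip}(x_{\rm MMSE}),\qquad\eta=\operatorname*{ess\,inf}_yp_y(x_{\rm MMSE}(y)).$$
*The following are equivalent.*

1. *$L^*<\infty$.*
2. *$\ell<\infty$ and $\eta>0$.*
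3. *Almost everywhere, $-\log p_X+|\cdot|^2/2$ is the sum of a strongly convex function and a bounded measurable function.*

*In this case, with constants $c,C>0$ depending only on $n$, $M$ and an upper bound for $\ell$,*
$$c\,\eta^{-1/n}\le L^*\le C\,\eta^{-1}. \tag{8}$$
*In every dimension, neither exponent can be improved.*

*Proof.* A perfect generator has mean $x_{\rm MMSE}$, so $\ell\le L^*$.

Suppose that $\ell<\infty$, that is, $\nabla^2\Lambda\preceq\ell I$. Since Gaussians maximize entropy for a given covariance, $-\log M\le\frac12\log\big((2\pi e)^n\det\nabla^2\Lambda\big)$. Hence
$$\nabla^2\Lambda\succeq aI,\qquad a=M^{-2}(2\pi e)^{-n}\ell^{1-n}.$$
Thus $x_{\rm MMSE}$ is a bi-Lipschitz bijection of $\mathbb R^n$, and $\operatorname{conv}K=\mathbb R^n$. Let $\Lambda^*$ be the convex conjugate of $\Lambda$, and write
$$p_y(x)=g(x)e^{-F(x,y)},\qquad g=p_0e^{\Lambda^*},\qquad F(x,y)=\Lambda^*(x)+\Lambda(y)-\langle x,y\rangle .$$
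The function $F\geq0$ vanishes at $x=x_{\rm MMSE}(y)$. It is $a$-strongly convex in $y$ and $\ell^{-1}$-strongly convex in $x$. Consequently $g=\sup_{y\in\mathbb Q^n}p_y\le M$ almost everywhere, $\operatorname{ess\,inf}g=\eta$, and
$$\int e^{-F}dy\le(2\pi/a)^{n/2},\qquad\int e^{-F}dx\le(2\pi\ell)^{n/2}.$$

If statement 1 holds, then (4) gives $(L^*)^{-n}\le\eta\,(2\pi/a)^{n/2}$. This proves statement 2 and the lower bound in (8). Statement 2 implies statement 3 because $p_0=ge^{-\Lambda^*}$, and statement 3 implies statement 1 by Theorem 7.

For the upper bound, apply Theorem 7 to $W=\Lambda^*$ and $g/M$. Here $\alpha=1/\ell$, $\kappa=\eta/M$ and $\zeta\ge M^{-1}(2\pi\ell)^{-n/2}$.

For sharpness, let $\mu_\kappa$ be the prior on $\mathbb R$ obtained from $\mathcal N(0,1)$ by multiplying the density on $[-1,1]$ by $\kappa\le1$ and normalizing. Its posteriors are bounded by an absolute multiple of $\mathcal N(y/2,1/2)$. So $M$, $\ell$ and $|x_{\rm MMSE}(y)-y/2|$ are bounded independently of $\kappa$, and $\eta\asymp\kappa$. By (8) with $n=1$, we have $L^*\asymp1/\kappa$.

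For a product prior, $L^*$ is the maximum over the factors. Hence $\mu_\kappa\otimes\mathcal N(0,I_{n-1})$ has $L^*\asymp\eta^{-1}$, whereas $\mu_\kappa^{\otimes n}$ has $L^*\asymp\eta^{-1/n}$. ∎

Theorem 8 does not cover compactly supported priors. For these, we have the following criterion.

**Corollary 9.** *Let $P_X$ have compact support $K$ and a density with values in $[\kappa p,p]$ on $K$, where $\kappa,p>0$. Then $L^*<\infty$ if and only if $K$ is convex. In that case $L^*\le C_n\kappa^{-1}\sqrt{1+\log(1/\kappa)}$ at every noise level.*

*Proof.* Rescale to $\sigma=1$. Necessity is Theorem 3. For sufficiency, apply Theorem 7 with $W=|\cdot|^2/2$ on $K$ and $W=\infty$ elsewhere. ∎

## 3 Priors with Non-Convex Support

Altekrüger et al. (2023, Lemma 1) also allow a local Lipschitz constant $L_r$ on $B_r$. We now quantify the obstruction for such constants and for positive loss. Let $\varepsilon^*(L)$ be the infimum of the loss over all $L$-Lipschitz generators.

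**Theorem 10.** *Let $n\ge2$, let $K$ be compact, and let $x_0\in\operatorname{conv}K\setminus K$. Put $d=\operatorname{dist}(x_0,K)+\operatorname{dep}(x_0)$. Then every perfect generator satisfies*
$$\liminf_{r\to\infty}\frac{\log L_r}r\ge\frac d{n-1}.$$
*Moreover, as $L\to\infty$,*
$$\varepsilon^*(L)\ge\exp\Big(-(1+o(1))\frac{(n-1)^2}{2d^2}\log^2L\Big).$$
*Both bounds are attained for the uniform prior on the unit sphere, with $x_0=0$ and $d=2$.*

*Proof.* Let $a=\operatorname{dist}(x_0,K)$ and $0<\beta<a/5$. Constants may depend on $P_X$, $x_0$ and $\beta$. Let $G$ have loss $\varepsilon$ and be $L$-Lipschitz on $B_r$, where $L\ge1$ and $r\ge2$. Consider the $1$-Lipschitz functions
$$\varphi(x)=\operatorname{dist}(x,K),\qquad\psi_y(x)=\min\Big\{\beta,\ \big(\langle y/|y|,x_0-x\rangle-a+3\beta\big)_+\Big\}.$$

Fix a realization of $G$. If $\varphi(G(y))\ge\beta$ somewhere in $B_r$, then $\int_{B_r}\varphi(G(y))\,dy\ge cL^{-n}$.

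Otherwise $a-\beta\le|G-x_0|\le C$ on $B_r$. By (3), every sphere $|y|=s$ with $s\in[r-1,r]$ then contains a point where $\langle y/|y|,x_0-G(y)\rangle\ge a-\beta$. This expression is $CL$-Lipschitz on the sphere. So $\psi_y(G(y))=\beta$ on a cap of area at least $cL^{1-n}$.

In both cases,
$$c\le L^n\int_{B_r}\varphi(G(y))\,dy+L^{n-1}\int_{B_r\setminus B_{r-1}}\psi_y(G(y))\,dy .$$
We have $\int\varphi\,dP_y=0$, and $\int\psi_y\,dP_y\le Ce^{-(d-4\beta)|y|}$ by (2). Also $p_Y\ge ce^{-(r+C)^2/2}$ on $B_r$. Taking expectations and using the dual formula for $W_1$, we obtain
$$c\le L^n\,e^{(r+C)^2/2}\,\varepsilon+(Lr)^{n-1}e^{-(d-4\beta)r}.$$

The first claim follows by setting $\varepsilon=0$ and letting $\beta\to0$. For the second, choose $r=(n-1)\log L/(d-5\beta)$. The last term then tends to zero as $L\to\infty$. Solve for $\varepsilon$ and let $\beta\to0$. Sharpness is proved in Appendix A. ∎

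## 4 Conclusion

Under Gaussian noise, driving the loss to zero with a fixed Lipschitz constant is a convexity requirement on the prior. It does not follow from Wasserstein stability of the posterior. For denoising with bounded posterior densities, the admissible posteriors are exactly the bounded perturbations of strongly log-concave ones.

Our results have three limitations. The constant $C_n$ in Theorem 7 grows exponentially with $n$, and the construction proves existence without providing a trainable architecture. For non-injective forward operators, our necessary and sufficient conditions do not match. Finally, the obstruction can be mild at positive loss: on the unit sphere, the optimal Lipschitz constant for loss $\varepsilon$ is $\exp\big((1+o(1))\sqrt{8\log(1/\varepsilon)}/(n-1)\big)$.

## A Example on the Unit Sphere

By Theorem 3, the uniform prior on the sphere has $L^*=\infty$. The next lemma shows that this cannot be detected by comparing posteriors in pairs.

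**Lemma 11.** *Let $P_X$ be uniform on the unit sphere in $\mathbb R^n$, $n\ge2$. Then $W_\infty(P_y,P_{y'})\le C_n|y-y'|$ for all $y,y'$. Moreover, there is a perfect generator with $L_r\le C_nr^ne^{2r/(n-1)}$ for all $r\ge1$.*

*Proof.* Write $y=r\theta$ and $k=n-1$. Under $P_y$, the angle $\gamma\in[0,\pi]$ from $-\theta$ has density $f_r=e_rf_0$, where $f_0\propto\sin^{k-1}\gamma$ and $e_r\propto e^{-r\cos\gamma}$. The factor $e_r$ is increasing and at least $e^{-2r}$.

Let $F_r$ be the distribution function of $f_r$. Let $T_{r,\theta}$ move a point along its meridian from the angle $\alpha$ to $\gamma=F_r^{-1}(F_0(\alpha))$. For uniform $Z$, the generator $G(y)=T_{r,\theta}(Z)$ is perfect.

*Radial derivative.* We have $\partial_r\gamma=-\partial_rF_r(\gamma)/f_r(\gamma)$ and $|\partial_r\log f_r|\le2$. The density $f_r$ is unimodal, because $(\log f_r)'=(r\sin^2\gamma+(k-1)\cos\gamma)/\sin\gamma$ changes sign at most once, from positive to negative. Hence
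$$|\partial_rF_r|\le2\min(F_r,1-F_r)\le2\pi f_r,\qquad\text{so}\qquad|\partial_rG|\le2\pi .$$

*Small $r$.* At each pole, $\partial_rF_r$ and $f_r\sin\gamma$ are both the $k$-th power of the distance to the pole times an even analytic function. For $f_r\sin\gamma$, this function is positive. Their ratio is thus smooth in $(r,\cos\gamma)$. So $r\mapsto T_{r,\theta}$ is the flow of a vector field $a(r,\langle x,\theta\rangle)(\theta-\langle x,\theta\rangle x)$ with smooth $a$. Since $T_{0,\theta}=\mathrm{id}$, we get $|\partial_\theta T_{r,\theta}|\le C_nr$ for $r\le1$. Hence $G$ is $C_n$-Lipschitz on $B_1$.

*Large $r$.* Let $r\ge1$, and put
$$\mu=\min(F_0(\alpha),1-F_0(\alpha))=\min(F_r(\gamma),1-F_r(\gamma)).$$
Then $f_0(\alpha)\le C_n\mu^{(k-1)/k}$. We also have $\mu\le C_ne_r(\gamma)(r\sin\gamma)^k$. Within distance $1/r$ of a pole, this holds because $e_r$ varies there by a bounded factor. Elsewhere it follows from $\mu\le F_r(\gamma)\le e_r(\gamma)$ and $r\sin\gamma\ge2/\pi$. Therefore
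$$\frac{d\gamma}{d\alpha}=\frac{f_0(\alpha)}{f_r(\gamma)}\le C_nr^{k-1}e_r(\gamma)^{-1/k}\le C_nr^{k-1}e^{2r/k}.$$
The poles are fixed, so the same bound holds for the transversal stretching $\sin\gamma/\sin\alpha$, and hence for $\operatorname{Lip}(T_{r,\theta})$. For rotations $O$ we have $T_{r,O\theta}=O\,T_{r,\theta}\,O^{-1}$. The tangential derivative of $G$ is thus at most $(1+\operatorname{Lip}T_{r,\theta})/r$. This proves the bound on $L_r$.

*The $W_\infty$ bound.* Let $|y|\le|y'|$. Join $y$ to $y'$ by an arc of radius $|y|$ followed by a radial segment. The total length is at most $3|y-y'|$. On the radial segment, and on the arc if $|y|\le1$, couple the posteriors by $G$. On an arc of radius greater than one, couple them by the rotation itself, which moves each point of the unit sphere by at most the length of the arc. ∎

Composing this generator with the projection onto $B_r$ gives a globally $L_r$-Lipschitz generator with loss at most $2\,\mathbb P(|Y|>r)=e^{-(1+o(1))r^2/2}$. Choosing $r$ with $C_nr^ne^{2r/(n-1)}=L$ yields
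$$\varepsilon^*(L)\le\exp\Big(-(1+o(1))\frac{(n-1)^2}8\log^2L\Big),$$
which completes the proof of Theorem 10.
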